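# Loss of power of robust tests under cyclic-stress accelerated tests and frequent inspection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Products that work under a periodically alternating load are tested by cyclic-stress accelerated life testing (CyALT), and their failures are often counted only at scheduled inspections. Robust Wald-type and Rao-type tests, based on the density power divergence with tuning parameter $\beta$, have recently been proposed for such counts. An extra inspection never reduces the local power of the classical tests. This paper asks what it does to the robust ones. For log-normal lifetimes we determine their Pitman efficiency up to constant factors, for every schedule in which no interval exceeds half the test. With four or more stress ceilings, frequent inspection makes the tests discard the failure times altogether, and they become no more powerful than the classical test with a single inspection. With two ceilings, or with constant stress, the lowest efficiency over schedules with $L$ inspections has order $L^{-\beta/(1+\beta)}$, and we find the exact constant in the largest variance. With four ceilings and an unfavourable duty cycle, the order drops to $L^{-\beta}$, even for equally spaced inspections. The robust tests can also be more sensitive to an outlier than the classical ones. Weighting the cells by tail probabilities repairs both defects, uniformly over schedules. The results are applied to air-conditioner evaporator data.

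**Keywords:** Accelerated life testing; Cyclic-stress loading; Density power divergence; Inspection schedule; Pitman efficiency; Influence function; Wald and Rao tests.

**MSC 2020:** 62F05, 62F35, 62N03, 62N05.

## 1 Introduction

Highly reliable products seldom fail during an experiment of affordable length, so their lifetimes are studied under elevated stress (Nelson, 1990). In a CyALT the stress alternates between a floor and a ceiling, as it does in service. Under interval monitoring, the experimenter records how many units fail between successive inspections and how many survive the test.

A few anomalous counts can distort likelihood inference for these data. Basu et al. (1998) introduced the density power divergence (DPD) as a robust alternative, and Ghosh and Basu (2013) extended it to non-homogeneous observations. Basu et al. (2016, 2022) built Wald-type and Rao-type tests on it. Jaenada et al. (2026a) developed the weighted minimum DPD estimator (WMDPDE) for interval-monitored CyALTs. Jaenada et al. (2026b) derived the corresponding tests and found only a modest loss of power in simulations with six inspections. For a step-stress design with eleven inspections, Martín (2026) reported efficiencies above $0.9$.

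The role of the schedule has received less attention. Baghel and Mondal (2024) sought optimal inspection intervals in a competing-risks model fitted by DPD. Martín (2026) traced the influence of a failure in the first interval as that interval shrinks. Jaenada et al. (2025) treated exact failure times through a separate criterion, which adds a continuous and a discrete divergence. Robust estimation from grouped data in general was studied by Victoria-Feser and Ronchetti (1997) and Lin and He (2006). Meng and Xie (2014) discussed how an inefficient estimator can deteriorate when it receives more data. To our knowledge, it has not been determined how much power the DPD tests can lose when inspections are added.

The difficulty is that the DPD gives a cell of probability $p$ the weight $p^\beta$. A cell may be improbable because it is outlying, or merely because it is short. Extra inspections shrink the weights of the failure cells and leave those of the survivors unchanged. Under constant stress the survivors cannot identify all three parameters, so the estimator must still use the failure times. Cyclic loading bends the stress-life relationship, and this bend does identify all three. The estimator then comes to rely on the bend alone, however slight it is. We quantify this effect, find the least favourable schedules, and construct robust tests that avoid it.

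Section 2 sets up the model and the tests, and Section 3 describes what the survivors identify. Section 4 contains the efficiency results. Section 5 treats the influence function, and Section 6 introduces the tail-weighted tests. Section 7 considers the evaporator data, and Section 8 concludes. Proofs are collected in Appendix A.

## 2 Model, assumptions and test statistics

### 2.1 Test scenario under CyALT

There are $R\ge2$ groups, and group $i$ contains $K_i=\pi_iK$ of the $K$ units. It spends a fraction $\tau$ of each cycle, the *duty cycle*, at its ceiling $s_{iC}$. It spends the rest at a common floor $s_F$, where $s_F<s_{1C}<\dots<s_{RC}$. The case $\tau=1$ is constant stress.

Inspections take place at $0<t_1<\dots<t_L=t_c$. Put $t_0=0$ and $t_{L+1}=\infty$. Cell $j$ is the interval $(t_{j-1},t_j]$, so cell $L+1$ holds the survivors. The observed proportion of group $i$ in cell $j$ is $\hat p_{ij}$.

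The *mesh* of a schedule is $\delta=\max_{j\le L}(t_j-t_{j-1})$. We consider only schedules with $\delta\le t_c/2$, which we call *admissible*. Both schedules in Jaenada et al. (2026b) are admissible.

### 2.2 Model assumptions

The parameter is $\theta=(\alpha_0,\alpha_1,\sigma)^\top\in\Theta=\mathbb R\times(-\infty,0)\times(0,\infty)$. Under the cumulative exposure model, a lifetime $T$ in group $i$ satisfies $\ln T\sim N(\mu_i,\sigma^2)$, where
$$
\mu_i=\alpha_0+\alpha_1s_F-g(x_i),\qquad x_i=|\alpha_1|(s_{iC}-s_F),\qquad g(x)=\ln(1-\tau+\tau e^x).
$$
Write $F_i$ and $f_i$ for its distribution function and density. Let $p_{ij}=F_i(t_j)-F_i(t_{j-1})$, and let $S_i=p_{i,L+1}$ be the survival probability. We also use
$$
Z_i(t)=\frac{\ln t-\mu_i}{\sigma},\qquad z_i=Z_i(t_c),\qquad \bar s_i=\frac{\partial\mu_i}{\partial\alpha_1}=s_F+\frac{x_ig'(x_i)}{|\alpha_1|}.
$$
Since $g$ is increasing and convex, both $z_i$ and $\bar s_i$ increase strictly with $i$.

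Throughout, $\theta$, $t_c$, the stress levels, the $\pi_i>0$ and a number $\tau_0\in(0,1)$ are fixed. The letters $c$ and $C$ denote positive constants depending only on these. In particular, **the constants do not depend on the schedule, on $\tau\in[\tau_0,1]$ or on $\beta\in[0,1]$**. We write $A\asymp B$ for $cB\le A\le CB$, with matrices compared in the positive semidefinite order $\preceq$.

### 2.3 Wald-type and Rao-type tests

For $\beta>0$, the WMDPDE $\hat\theta$ minimises
$$
\sum_{i=1}^R\pi_i\sum_{j=1}^{L+1}\Big\{p_{ij}^{1+\beta}-\Big(1+\frac1\beta\Big)\hat p_{ij}\,p_{ij}^\beta\Big\}.\tag{1}
$$
Let $u_{ij}=\nabla_\theta\ln p_{ij}$. The estimating equation is
$$
\sum_{i,j}\pi_i\,w_{ij}u_{ij}(\hat p_{ij}-p_{ij})=0,
$$
with the *DPD weights* $w_{ij}=p_{ij}^\beta$. The case $\beta=0$ is maximum likelihood. It will be useful to allow other weights $w_{ij}\in(0,1]$ as well.

We regard an array $X=(X_{ij})$ as a random variable, where the pair $(i,j)$ has probability $\pi_ip_{ij}$. Let $E$ be the expectation and $E_i$ the expectation given the group. Put $X^\circ=X-E_iX$ and $\|X\|=(E|X|^2)^{1/2}$. Define
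$$
I_F=E[uu^\top],\qquad J=E[wuu^\top],\qquad \chi=J^{-1}(wu)^\circ,\qquad \Sigma=E[\chi\chi^\top].
$$
Here $I_F$ is the Fisher information and $\Sigma$ is the usual sandwich matrix. Since $E[\chi u^\top]$ is the identity matrix $I_3$,
$$
\Sigma-I_F^{-1}=E\big[(\chi-I_F^{-1}u)(\chi-I_F^{-1}u)^\top\big]\succeq0.\tag{2}
$$

Let $\bar\chi=\sum_{i,j}\pi_i\hat p_{ij}\chi_{ij}$. For a fixed schedule, $\hat\theta-\theta=\bar\chi+o_p(K^{-1/2})$ as $K\to\infty$. The WMDPDE $\tilde\theta$ restricted to a true null hypothesis is $\sqrt K$-consistent (Jaenada et al., 2026a,b).

Consider a hypothesis $h(\theta)=0$ whose gradient matrix $H=\partial h^\top/\partial\theta$ has full rank $r$. The Wald-type and Rao-type statistics are
$$
W_K=K\,h^\top(H^\top\Sigma H)^{-1}h,\qquad R_K=K\,\bar\chi^\top H(H^\top\Sigma H)^{-1}H^\top\bar\chi,\tag{3}
$$
evaluated at $\hat\theta$ and $\tilde\theta$, respectively. Whenever $\theta'-\theta=O_p(K^{-1/2})$, Taylor's formula gives
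$$
\bar\chi(\theta')=\bar\chi(\theta)-(\theta'-\theta)+o_p(K^{-1/2}).\tag{4}
$$
Under the null hypothesis, both statistics therefore differ by $o_p(1)$ from $R_K$ evaluated at the true parameter. By Le Cam's third lemma (van der Vaart, 1998), their common limit under $\theta+d/\sqrt K$ is a $\chi^2_r$ law with noncentrality $d^\top H(H^\top\Sigma H)^{-1}H^\top d$.

The Pitman efficiency is the ratio of this noncentrality to that of the classical test on the same schedule. We study
$$
e_{\alpha_1}=\frac{(I_F^{-1})_{22}}{\Sigma_{22}},\qquad e_\sigma=\frac{(I_F^{-1})_{33}}{\Sigma_{33}},\qquad e_\theta=\min_{d\ne0}\frac{d^\top\Sigma^{-1}d}{d^\top I_Fd}.
$$
The first two belong to the composite hypotheses on $\alpha_1$ and on $\sigma$. The third belongs to the simple hypothesis on $\theta$, in its least favourable direction. The letter $e$ stands for any one of the three.

## 3 Information carried by the survivors

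Define
$$
Q_i(t)=Z_i(t)^2-z_iZ_i(t)-1,\qquad G_i(t)=\sigma^{-1}\ln(t_c/t)\,\phi(Z_i(t)),
$$
where $\phi$ is the standard normal density. Then $G_i'=Q_if_i$, and $G_i$ vanishes at $0$, $t_c$ and $\infty$.

Let $m_{ij}$ and $q_{ij}$ be the conditional means of $Z_i(T)$ and $Q_i(T)$ given cell $j$. The score of a cell is the conditional mean of the log-normal score, so
$$
\sigma u_{ij}=m_{ij}\,\xi_i+q_{ij}\,(0,0,1)^\top,\qquad \xi_i=(1,\bar s_i,z_i)^\top,\qquad q_{ij}=\frac{G_i(t_j)-G_i(t_{j-1})}{p_{ij}}.\tag{5}
$$
In particular, $q_{i,L+1}=0$. The survivors therefore see the parameter only through the vectors $\xi_i$. Define the *curvature* $\kappa\ge0$ of the design by
$$
\kappa^2=\min_{b_0,b_1}\sum_i\pi_i(z_i-b_0-b_1\bar s_i)^2.
$$
The survivor counts have nonsingular Fisher information exactly when $\kappa>0$.

From now on, $b_0$ and $b_1$ denote the minimisers. They are continuous in $\tau$. Also $b_1>0$, because $z_i$ and $\bar s_i$ both increase. Hence $|b_0|\le C$ and $b_1\asymp1$.

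**Proposition 1.** *If $R=2$ or $\tau=1$, then $\kappa=0$. If $\tau<1$, then $\kappa>0$ whenever $R\ge4$, and also when $R=3$ and $|\alpha_1|(\bar s_3-s_F)\le1$.*

*Proof.* See Appendix A.

At the top ceiling, $|\alpha_1|(\bar s_R-s_F)$ is about $0.83$ in the simulation design of Jaenada et al. (2026b), and about $0.51$ in their evaporator design. Adding an intermediate ceiling to either design thus makes $\kappa$ positive.

## 4 Efficiency of the Wald-type and Rao-type tests

### 4.1 Arbitrary schedules

Up to constant factors, the efficiency depends on the schedule and the weights through only two numbers,
$$
M_k=E[w^kq^2]=\sum_{i=1}^R\pi_i\sum_{j=1}^Lw_{ij}^k\,p_{ij}\,q_{ij}^2,\qquad k=1,2.
$$

**Theorem 2.** *For every admissible schedule, $I_F\asymp I_3$. For all weights $w_{ij}\in(0,1]$ with $\min_iw_{i,L+1}\ge w_0>0$,*
$$
e\asymp\frac{(\kappa^2+M_1)^2}{\kappa^2+M_2},
$$
*with constants that may also depend on $w_0$.*

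*Proof.* See Appendix A.

The DPD weights satisfy $w_{i,L+1}\ge S_i\ge c$, so they are covered uniformly in $\beta$. They are used in the rest of this section.

**Remark 3.** Since $I_F\asymp I_3$, the sample size needed for a given local power is of order $1/e$. A small efficiency is therefore a real loss of power. It cannot be explained by the classical test improving.

### 4.2 Frequent inspection

Let $\chi^S$ and $\Sigma^S$ be defined like $\chi$ and $\Sigma$, but with weight zero on every failure cell. The value of $\chi^S$ depends only on the group of a unit and on whether it survived. Let $I_S$ be the Fisher information of the experiment with a single inspection at $t_c$.

**Theorem 4.**

*(a) For $L\ge2$ equally spaced inspections,*
$$
e\asymp\frac{(\kappa^2+L^{-\beta})^2}{\kappa^2+L^{-2\beta}}.
$$

*(b) Fix $\beta>0$ and a duty cycle with $\kappa>0$. Along any sequence of schedules with $\delta\to0$,*
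$$
\max_{i,j}|\chi_{ij}-\chi^S_{ij}|\to0,\qquad \Sigma\to\Sigma^S\succeq I_S^{-1},
$$
*and eventually $e\asymp\kappa^2$. For each fixed $K$, the Rao-type statistic for the simple hypothesis converges, uniformly over all samples, to a function of the survivor counts alone.*

*Proof.* See Appendix A.

By part (b), the limiting local power of each test in (3) is at most that of the classical test which never inspects before $t_c$.

Part (a) shows that cycling is responsible. Under constant stress, equal spacing keeps the efficiency bounded away from zero. When $\kappa$ is small but positive, the efficiency begins to fall once $L^{-\beta}$ drops below $\kappa$, and it ends at order $\kappa^2$. Since $\kappa\to0$ as $\tau\to1$, the limiting efficiency tends to zero as the design approaches constant stress.

### 4.3 Least favourable schedules

Let $\underline e_L$ be the infimum of $e$ over admissible schedules with at most $L$ inspections.

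**Theorem 5.** *Let $L\ge2$ and $\Delta=\kappa^2+L^{-\beta}$. Then*
$$
\underline e_L\asymp\min\Big\{\frac{\Delta^2}{\kappa^2},\ \Delta^{1/(1+\beta)}\Big\},
$$
*where the first term is infinite if $\kappa=0$. This order is attained by an equally spaced schedule whose last intervals are merged into one, of length $\asymp\Delta^{1/(1+\beta)}$. In particular:*

*(a) If $R=2$ or $\tau=1$, then $\underline e_L\asymp L^{-\beta/(1+\beta)}$.*

*(b) If $R\ge4$, then $\inf_{\tau\in[\tau_0,1]}\underline e_L\asymp L^{-\beta}$, and this order is attained with equal spacing.*

*Proof.* See Appendix A.

In case (a), the least favourable schedule amounts to frequent monitoring with one interruption. The failures that occur during the interruption dominate the variance of $\hat\sigma$. Since the constants are uniform in $\beta$, the worst efficiency stays away from zero in either case if and only if $\beta\ln L$ stays bounded.

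In case (a), the worst variance can be found exactly. For $k=1,2$ put
$$
a_k(t)=\sum_i\pi_if_i(t)^{1+k\beta}Q_i(t)^2,
$$
and let
$$
\nu=\frac{1+2\beta}{1+\beta},\qquad \Lambda=\int_0^{t_c}a_1(t)^{1/(1+\beta)}\,dt,\qquad \Psi=\max_{0<t\le t_c}\frac{a_2(t)}{a_1(t)^\nu}.
$$

**Theorem 6.** *Fix $\beta\in(0,1]$ and a design with $\kappa=0$. As $L\to\infty$, the suprema over admissible schedules with at most $L$ inspections satisfy*
$$
\sup\Sigma_{33}\sim\sigma^2\,\frac{(1+2\beta)^\nu}{4(1+\beta)^2}\,\frac{\Psi}{\Lambda}\,L^{\beta/(1+\beta)},\qquad \sup\Sigma_{22}\sim b_1^2\sup\Sigma_{33}.
$$

*Proof.* See Appendix A.

## 5 Influence function of the estimator and the test statistics

One might hope that the lost efficiency buys robustness. Contamination of group $i$ in cell $j$ has influence $\pi_i\chi_{ij}$ on the estimator. Its second-order influence on either statistic in (3), divided by $K$, is
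$$
\mathrm{IF}_2=2\pi_i^2\,\chi_{ij}^\top H(H^\top\Sigma H)^{-1}H^\top\chi_{ij}
$$
(see Jaenada et al., 2026b). On a fixed schedule both are bounded, even for $\beta=0$, because there are finitely many cells. What matters is their size as the schedule varies. Put $\Gamma=\max_{i,j}|\chi_{ij}|$.

**Theorem 7.** *Let $\kappa=0$, fix $\beta\in(0,1]$, and use the least favourable schedules of Theorem 5. For all large $L$, a failure in the merged interval has $|\chi_{ij}|\asymp L^{\beta/(1+\beta)}$. For the tests on $\alpha_1$ and on $\sigma$, it has $\mathrm{IF}_2\asymp L^{\beta/(1+\beta)}$. On the same schedules, maximum likelihood has $\Gamma\le C\ln^2L$ and $\mathrm{IF}_2\le C\ln^4L$ in every cell.*

*Proof.* See Appendix A.

On these schedules the classical tests are thus both more powerful and less sensitive to contamination.

Changing the divergence does not remove the problem. A separable Bregman divergence with generator $B$ gives weights proportional to $p_{ij}B''(p_{ij})$. The next result covers every such weighting that is continuous at zero.

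**Proposition 8.** *Let $w_{ij}=\varphi(p_{ij})$, where $\varphi:[0,1]\to[0,1]$ is continuous and is positive on $(0,1]$.*

*(a) If $\varphi(0)>0$, then $\Gamma$ is unbounded over admissible schedules.*

*(b) If $\varphi(0)=0$, then for every $\varepsilon>0$ each admissible schedule has a refinement with $e\le C_\varphi\kappa^2+\varepsilon$. The constant $C_\varphi$ does not depend on $\tau$.*

*Proof.* See Appendix A.

## 6 Tail-weighted tests

A cell should be downweighted according to its position and not its length. Weights based on tail probabilities were proposed for complete data by Field and Smith (1994). We use the following version for grouped data.

**Definition 9.** For $\beta\in(0,1]$, the *tail weights* are
$$
w_{ij}=\big[F_i(t_j)\{1-F_i(t_{j-1})\}\big]^\beta.
$$
The *tail-weighted tests* are given by (3) with these weights. In them, $\hat\theta=\theta'+\bar\chi(\theta')$ is the one-step update of a $\sqrt K$-consistent estimator $\theta'$. The estimator $\tilde\theta$ satisfies the null constraint and is $\sqrt K$-consistent under the null.

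For example, $\theta'$ and $\tilde\theta$ may be WMDPDEs computed from a coarse admissible sub-schedule. By (4), the limit theory of Section 2.3 applies unchanged. The tail weights agree with the DPD weights on the first cell and on the survivors.

**Theorem 10.** *With the tail weights, every admissible schedule, every $\tau\in[\tau_0,1]$ and every $\beta\in(0,1]$ satisfy*
$$
I_F^{-1}\preceq\Sigma\preceq(1+C\beta^2)\,I_F^{-1},\qquad \Gamma\le C/\beta.
$$
*Hence the Pitman efficiency is at least $(1+C\beta^2)^{-1}$ for every hypothesis and direction, and $\mathrm{IF}_2\le C/\beta^2$.*

*Proof.* See Appendix A.

One value of $\beta$ therefore gives bounded influence, and an efficiency as close to one as desired, on all admissible schedules at once.

## 7 Application to air-conditioner evaporator data

The evaporator experiment in Jaenada et al. (2026b) has $R=2$, $\tau=0.5$, floor $0.30$, ceilings $0.70$ and $1.00$, and $t_c=65{,}000$ cycles. There are $18$ survivors among the $140$ units of group 1, and none among the $60$ units of group 2. The exact failure times are not reported, but the following conclusion holds whatever they were.

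**Proposition 11.** *Let $R=2$ and $\beta>0$, and fix a sample of lifetimes with no survivor in group 2. Along any sequence of schedules with $\delta\to0$, no subsequence of WMDPDEs converges in $\Theta$.*

*Proof.* See Appendix A.

Recording these same failures more and more precisely would thus drive the robust estimate out of every compact set, without any contamination.

The loss of power has a closed form when $\sigma$ is known. Then $(\mu_1,\mu_2)$ can serve as the parameter, and the two groups decouple. As in Theorem 4(b), the weights of the failure cells vanish as $\delta\to0$, so each $\mu_i$ is estimated from its survivor count. For every $\beta>0$, the efficiency for $\mu_i$ tends to the ratio of the binomial information to the censored-sample information:
$$
\frac{\phi(z_i)^2/\{S_i(1-S_i)\}}{1-S_i-z_i\phi(z_i)+\phi(z_i)^2/S_i}.
$$
At the pilot value $\theta=(11.4565,-1.0684,0.156)^\top$, we have $z_1\approx1.17$ and $z_2\approx2.49$. The ratios are about $0.39$ and $0.05$. In the limit, the robust test on $(\alpha_0,\alpha_1)$ needs between about $2.6$ and $20$ times as many units as the classical test, depending on the direction of the alternative.

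## 8 Concluding remarks

The cost of DPD robustness in an interval-monitored life test depends on the schedule as well as on $\beta$. Theorem 2 gives that cost for every admissible schedule. Its worst case grows like $L^{\beta/(1+\beta)}$ with two ceilings or constant stress, and like $L^\beta$ over cyclic designs with four or more ceilings. Tail weights keep both the cost and the influence bounded.

These effects develop at the rate of a power of $L$ no larger than $\beta$, so they do not contradict the favourable results reported for a handful of inspections. They concern frequent or automated monitoring. Our constants depend on $\theta$, and the boundary hypothesis $\alpha_1=0$ is not covered. The exact worst-case constant over duty cycles, and a finite-sample study of the tail-weighted tests, remain open.

## A Proofs

### Proof of Proposition 1

Two points always lie on a line, and $\tau=1$ gives $\mu_i=\alpha_0+\alpha_1\bar s_i$. This proves the first claim.

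Now let $\tau<1$ and suppose that $\kappa=0$. Since $b_1>0$, there are $c_0,c_1$ such that $xg'(x)-c_0-c_1g(x)$ vanishes at $x_1,\dots,x_R$. As $g''=g'(1-g')$, the derivative of this function is
$$
g'(x)\{1-c_1+v(x)\},\qquad v(x)=x\{1-g'(x)\}.
$$
By Rolle's theorem, $v$ takes the value $c_1-1$ at least $R-1$ times in $(x_1,x_R)$.

Now $v'=(1-g')(1-xg')$, and $xg'(x)$ increases strictly from $0$ to $\infty$. So $v$ takes each value at most twice on $(0,\infty)$, which forces $R\le3$. If $x_3g'(x_3)\le1$, then $v$ is strictly increasing on $(x_1,x_3)$, and $R=3$ is impossible too. Finally, $x_3g'(x_3)=|\alpha_1|(\bar s_3-s_F)$. ∎

### Three lemmas

We have $E_im=E_iq=0$. By Jensen's inequality, $E_im^2\le1$ and $E_iq^2\le C$.

**Lemma 12.** *Let $X=\rho m+bq$ with $(\rho,b)\ne(0,0)$. Then $E_i|X|\ge c(|\rho|+|b|)$. Moreover, $\operatorname{Var}_i(wX)\ge c\,E_i[(wX)^2]$ for all nonnegative weights $w$.*

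*Proof.* An admissible schedule has some $t_k\in[t_c/4,3t_c/4]$. The sums
$$
\sum_{j\le L}p_{ij}X_{ij}=-\rho\,\phi(z_i),\qquad \sum_{j\le k}p_{ij}X_{ij}=-\rho\,\phi(Z_i(t_k))+b\,G_i(t_k)
$$
are both at most $E_i|X|$ in absolute value. Since $\phi(z_i)\ge c$ and $G_i(t_k)\ge c$, the first claim follows.

The positive and negative parts of $X$ each have mean $E_i|X|/2$, and $E_iX^2\le C(\rho^2+b^2)$. By the Cauchy–Schwarz inequality, each of the events $\{X>0\}$ and $\{X<0\}$ has probability at least $c$. On one of them, $|wX-E_i[wX]|\ge|E_i[wX]|$. Thus $\operatorname{Var}_i(wX)\ge c(E_i[wX])^2$, which gives the second claim. ∎

**Lemma 13.** *For every $j\le L$ and $\eta\in[0,2]$,*
$$
\sum_i\pi_ip_{ij}^{1+\eta}(1+m_{ij}^2)\le C\sum_i\pi_ip_{ij}^{1+\eta}q_{ij}^2.
$$

*Proof.* Choose $t_*\in(0,t_c)$ such that $Q_i(t)\ge1+|Z_i(t)|$ for all $t\le t_*$, all $i$ and all $\tau$. If $t_j\le t_*$, then $q_{ij}\ge1+|m_{ij}|$, and the claim holds.

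For the other cells, consider the compact set of triples $(t,t',\tau)$ with
$$
0\le t\le t'\le t_c,\qquad t'\ge t_*,\qquad t'-t\le t_c/2,\qquad \tau\in[\tau_0,1].
$$
The averages of $f_i$, $Z_if_i$ and $Q_if_i$ over $[t,t']$, taken as point values when $t=t'$, are continuous on this set. The first average is positive. Hence $p_{ij}\asymp t_j-t_{j-1}$ and $|m_{ij}|\le C$. By compactness, it remains to show that the averages of $Q_if_i=G_i'$ never vanish for all $i$ at once. There are three cases.

- If $t=t'$, then $Q_i(t)=-1-\sigma^{-1}Z_i(t)\ln(t_c/t)$. This equals $-1$ when $t=t_c$, and otherwise takes different values in different groups.
- If $t<t'$ and either $t=0$ or $t'=t_c$, then exactly one of $G_i(t)$ and $G_i(t')$ is zero, because $t'-t<t_c$.
- If $0<t<t'<t_c$, then $G_i(t')/G_i(t)$ equals $(t'/t)^{\mu_i/\sigma^2}$ times a positive factor free of $i$. It cannot equal one in two groups. ∎

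**Lemma 14.** *Put $\lambda_{ij}=-\ln F_i(t_j)$, so that $\lambda_{ij}\le-\ln p_{ij}$. Then $|u_{ij}|\le C(1+\lambda_{ij})$ and $E\lambda^4\le24$.*

*Proof.* The score of the survivors is bounded. On a failure cell, $Z=Z_i(T)$ satisfies $Z^2\le z_i^2+Z_-^2$, where $Z_-=\max(-Z,0)$. Since $Z_-^2$ is nonincreasing in $T$, its conditional mean on cell $j$ is at most its conditional mean on $\{T\le t_j\}$. By Jensen's inequality and $Ee^{Z^2/4}=\sqrt2$, the latter is at most $4\ln\{\sqrt2/F_i(t_j)\}$. The first claim now follows from (5).

For the second, note that on cell $j$ we have $\lambda_{ij}\le-\ln F_i(T)$, and $-\ln F_i(T)$ is standard exponential. ∎

### Proof of Theorem 2

The $\bar s_i$ are distinct, so $\sum_i\pi_i|d^\top\xi_i|+|d_3|\ge c|d|$ for all $d\in\mathbb R^3$. By (5) and Lemma 12,
$$
E|d^\top u|\ge c|d|.\tag{6}
$$
Together with $\|u\|\le C$, this gives $I_F\asymp I_3$.

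We next separate the direction that the survivors determine poorly. Put
$$
r_i=z_i-b_0-b_1\bar s_i,\qquad A=(m,\bar s_im)^\top,\qquad V=q+r_im,\qquad N=E[wAA^\top].
$$
The survivor cells alone give $N\succeq cI_2$, so $N\asymp I_2$. Define
$$
\gamma=N^{-1}E[wAV],\qquad Y=V-\gamma^\top A,\qquad D=E[wY^2].
$$
Then $E[wAY]=0$. With $b=(b_0,b_1)^\top$, formula (5) reads $\sigma u=\big(A^\top,\ Y+(b+\gamma)^\top A\big)^\top$. Inverting $J$ blockwise gives
$$
\chi_3=\frac{\sigma(wY)^\circ}{D},\qquad (\chi_1,\chi_2)^\top=\sigma N^{-1}(wA)^\circ-(b+\gamma)\chi_3,\tag{7}
$$
where $\chi_1,\chi_2,\chi_3$ are the coordinates of $\chi$.

For $\rho\in\mathbb R^R$, write $|\rho|_\pi^2=\sum_i\pi_i\rho_i^2$. We claim that
$$
E[w^k(q+\rho_im)^2]\asymp|\rho|_\pi^2+M_k,\qquad k=1,2.\tag{8}
$$
The upper bound follows from $E_im^2\le1$. For the lower bound, the survivor cells have $q=0$ and $m=\phi(z_i)/S_i\ge c$, so they contribute at least $c|\rho|_\pi^2$. In addition, $M_k\le2E[w^k(q+\rho_im)^2]+2|\rho|_\pi^2$. These two inequalities prove (8).

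Since $|r|_\pi=\kappa$, (8) and the Cauchy–Schwarz inequality give
$$
|\gamma|\le C\|wV\|\le C(\kappa^2+M_2)^{1/2}.
$$
Now $Y=q+\rho_im$ with $\rho_i=r_i-\gamma_1-\gamma_2\bar s_i$. By the definition of $\kappa$ and the last bound,
$$
\kappa^2\le|\rho|_\pi^2\le C(\kappa^2+M_2).
$$
Using $M_2\le M_1$, (8) and Lemma 12, we obtain
$$
D\asymp\kappa^2+M_1,\qquad \|(wY)^\circ\|^2\asymp\|wY\|^2\asymp\kappa^2+M_2.
$$
Therefore
$$
\Sigma_{33}\asymp\frac{\kappa^2+M_2}{(\kappa^2+M_1)^2},\qquad |\gamma|\,\|\chi_3\|\le C\,\frac{\kappa^2+M_2}{\kappa^2+M_1}\le C.
$$
It follows from (7) that
$$
\|\chi_1+b_0\chi_3\|+\|\chi_2+b_1\chi_3\|\le C.\tag{9}
$$
By (2), $\Sigma\succeq cI_3$. Since $|b_0|\le C$ and $b_1\asymp1$, (9) yields $\Sigma_{22}\asymp\Sigma_{33}\asymp\operatorname{tr}\Sigma$. As $I_F\asymp I_3$, each of the three efficiencies is of order $1/\Sigma_{33}$. ∎

### Proof of Theorem 4

For the DPD weights, write $M_k=\sum_{j\le L}\omega_{kj}$, where
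$$
\omega_{kj}=\sum_i\pi_ip_{ij}^{1+k\beta}q_{ij}^2.
$$
Put $\bar p_j=\max_ip_{ij}$. Lemma 13 gives $\omega_{kj}\ge c\bar p_j^{\,1+k\beta}$. Also $\sum_{j\le L}\bar p_j\ge c$ and $\bar p_j\le C\delta$. By Jensen's inequality and $Eq^2\le C$,
$$
cL^{-k\beta}\le M_k\le C\delta^{k\beta}.\tag{10}
$$
Part (a) follows from (10) and Theorem 2. So does the statement $e\asymp\kappa^2$ in part (b).

Lemma 14 gives
$$
\max_{i,\,j\le L}p_{ij}^\beta|u_{ij}|\to0\qquad\text{as }\delta\to0.
$$
Hence $(wu)^\circ$ differs uniformly by $o(1)$ from its survivor-only version, and
$$
J\to\sigma^{-2}\sum_i\pi_iS_i^{\beta-1}\phi(z_i)^2\,\xi_i\xi_i^\top.
$$
This limit is positive definite because $\kappa>0$. So $\max_{i,j}|\chi_{ij}-\chi^S_{ij}|\to0$ and $\Sigma\to\Sigma^S$. Identity (2), applied to the experiment with a single inspection, gives $\Sigma^S\succeq I_S^{-1}$.

For the simple hypothesis, $R_K=K\bar\chi^\top\Sigma^{-1}\bar\chi$ is evaluated at the null value. The last assertion follows. ∎

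### Proof of Theorem 5

Since $\omega_{1j}\ge c\bar p_j^{\,1+\beta}$, we have $\omega_{2j}\le\bar p_j^{\,\beta}\omega_{1j}\le C\omega_{1j}^\nu$. As $\nu\ge1$, this gives
$$
M_2\le CM_1^\nu.\tag{11}
$$
By (10), $\kappa^2+M_1\ge c\Delta$. Since $\nu-2=-1/(1+\beta)$, Theorem 2 gives
$$
\frac1e\le C\Big(\frac{\kappa^2}{\Delta^2}+\Delta^{-1/(1+\beta)}\Big).\tag{12}
$$

For the converse, start from $L$ equally spaced inspections and merge the last
$$
n=\min\big\{\lceil L\Delta^{1/(1+\beta)}\rceil,\ \lfloor L/2\rfloor\big\}
$$
intervals. The resulting schedule is admissible. Because $L\Delta^{1/(1+\beta)}\ge1$ and $\Delta\le C$, the merged interval has length $\asymp\Delta^{1/(1+\beta)}$.

By Lemma 13 and the boundedness of $Q_i$ on $[t_c/2,t_c]$, this interval contributes $\asymp\Delta$ to $M_1$ and $\asymp\Delta^\nu$ to $M_2$. The other intervals contribute at most $CL^{-\beta}$ to $M_1$. Thus $\kappa^2+M_1\asymp\Delta$ and $M_2\ge c\Delta^\nu$, so the order in (12) is attained. This proves the main formula and part (a).

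For part (b), Theorem 2, the inequality $M_2\le M_1$ and (10) give $e\ge c(\kappa^2+M_1)\ge cL^{-\beta}$ for every design. The curvature is continuous in $\tau$. By Proposition 1, it is positive at $\tau_0$ and zero at $1$. We can therefore choose $\tau$ with $\kappa(\tau)^2=\kappa(\tau_0)^2L^{-\beta}$. For this $\tau$, Theorem 4(a) gives $e\asymp L^{-\beta}$. ∎

### Proof of Theorem 6

*Step 1: reduction to $M_2/M_1^2$.* Here $V=q$, which vanishes on the survivors. Lemma 13 with $\eta=\beta$ gives
$$
|\gamma|+\max_i|E_i[wq]|\le CM_1.\tag{13}
$$
Hence $D=M_1-\gamma^\top N\gamma=M_1+O(M_1^2)$ and $\|(wY)^\circ-wq\|\le CM_1$. Since $D\asymp M_1$, (7) and (9) give, uniformly over schedules,
$$
\Sigma_{33}^{1/2}=\sigma\frac{M_2^{1/2}}{M_1}+O(1),\qquad \Sigma_{22}^{1/2}=b_1\Sigma_{33}^{1/2}+O(1).
$$
It therefore suffices to find $\sup M_2/M_1^2$. By Theorem 5, this is of order $L^{\beta/(1+\beta)}$.

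*Step 2: upper bound.* Take a sequence of schedules that attains the supremum asymptotically. By (10) and (11), it has $M_1\asymp L^{-\beta}$. So $\max_j\bar p_j\to0$, and therefore $\delta\to0$.

The functions $a_k$ are positive on $(0,t_c]$, by the first case in the proof of Lemma 13. For fixed $\varepsilon>0$, uniformly over the cells with $t_j\ge\varepsilon$,
$$
\omega_{kj}\sim a_k(t_j)\,(t_j-t_{j-1})^{1+k\beta}.
$$
For the remaining cells,
$$
\frac{\omega_{2j}}{\omega_{1j}^\nu}\le\Big(\min_i\pi_iq_{ij}^2\Big)^{-\beta/(1+\beta)},
$$
which is uniformly small when $\varepsilon$ is small. The same bound shows that $a_2/a_1^\nu\to0$ at the origin, so the maximum defining $\Psi$ exists. Consequently
$$
M_2\le(\Psi+o(1))\sum_j\omega_{1j}^\nu,\qquad \sum_j\omega_{1j}^{1/(1+\beta)}\ge\Lambda-o(1).
$$

Let $B$ be the sum of the $n=\lfloor\sqrt L\rfloor$ largest $\omega_{1j}$, padding with zeros if necessary. By Hölder's inequality, these terms contribute at most $n^{\beta/(1+\beta)}M_1^{1/(1+\beta)}=o(1)$ to the last sum. Applying Hölder's inequality to the other terms, as in high-resolution quantization (Panter and Dite, 1951), gives
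$$
M_1-B\ge(1-o(1))B_0,\qquad B_0=\Lambda^{1+\beta}L^{-\beta}.
$$
Each of the other terms is at most $M_1/n$, so $\sum_j\omega_{1j}^\nu\le B^\nu+n^{1-\nu}M_1^\nu$. Hence
$$
\frac{M_2}{M_1^2}\le(\Psi+o(1))\max_{B\ge0}\frac{B^\nu}{(B+B_0)^2}+o(B_0^{\nu-2}).
$$
The maximum is attained at $B=(1+2\beta)B_0$ and equals
$$
\frac{(1+2\beta)^\nu}{4(1+\beta)^2}\,\frac{L^{\beta/(1+\beta)}}{\Lambda}.
$$

*Step 3: attainment.* Fix $\eta>0$. Place the inspections at the $j/L$-quantiles of the density $\psi$ on $[0,t_c]$ that is proportional to $a_1^{1/(1+\beta)}+\eta$. The mesh is $O(1/L)$, and
$$
L^\beta M_1\to\int_0^{t_c}a_1\psi^{-\beta}\,dt\le\Lambda(\Lambda+\eta t_c)^\beta.
$$
This is convergence of Riemann sums away from the origin. By Jensen's inequality, the cells inside $(0,\varepsilon]$ contribute at most a constant, depending on $\eta$, times $\sum_i\int_0^\varepsilon Q_i^2f_i\,dt$.

Next to a maximiser of $a_2/a_1^\nu$, merge consecutive intervals into one with $\omega_{1j}\sim(1+2\beta)B_0$. This is possible because the required length is of order $L^{-\beta/(1+\beta)}$, which is much larger than the mesh. The new schedule satisfies
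$$
M_1\le\{2+2\beta+O(\eta)+o(1)\}B_0,\qquad M_2\ge(\Psi-o(1))\{(1+2\beta)B_0\}^\nu.
$$
Letting $L\to\infty$ and then $\eta\to0$ matches the bound of Step 2. ∎

### Proof of Theorem 7

The merged interval has length $\ell\asymp L^{-\beta/(1+\beta)}$ and ends at $t_c$. On it, $q_{ij}\to-1$, $w_{ij}\asymp\ell^\beta$ and $|A|\le C$. Also $D\asymp M_1\asymp\ell^{1+\beta}$.

By (7) and (13), on this interval
$$
\chi_3=\frac{\sigma wq}{D}+O(1),\qquad \chi_1=-b_0\chi_3+O(1),\qquad \chi_2=-b_1\chi_3+O(1).
$$
So $|\chi|$, $|\chi_2|$ and $|\chi_3|$ are all of order $1/\ell$. Since $\Sigma_{22}\asymp\Sigma_{33}\asymp1/\ell$, both values of $\mathrm{IF}_2$ are of order $1/\ell$ as well.

For maximum likelihood, $\chi=I_F^{-1}u$ and $t_1=t_c/L$. Lemma 14 gives
$$
\Gamma\le C\max_i\{1-\ln F_i(t_c/L)\}\le C\ln^2L.
$$
Finally, $\Sigma\succeq cI_3$ gives $\mathrm{IF}_2\le C\Gamma^2$. ∎

### Proof of Proposition 8

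(a) The weights are bounded below, and $J\preceq I_F\preceq CI_3$. So $|\chi_{i1}|\ge c\,(\min\varphi)|u_{i1}|-C$. As $t_1\to0$, we have $m_{i1}\to-\infty$, and hence $|\chi_{i1}|\to\infty$.

(b) The weights of the survivors are bounded below, so Theorem 2 applies. If $\kappa>0$, refine the schedule so that $\delta\to0$. Then $M_1\to0$, and so $\limsup e\le C_\varphi\kappa^2$.

If $\kappa=0$, insert an inspection so that the last interval has a small length $\ell$. Then let the mesh of $[0,t_c-\ell]$ tend to zero. The numbers $M_1$ and $M_2$ converge to the contributions of the last interval, which are positive. By the Cauchy–Schwarz inequality, the limit of $M_1^2/M_2$ is at most the value of $\sum_i\pi_ip_{ij}q_{ij}^2$ on that interval. This value is at most $C\ell$. Since $\ell$ can be arbitrarily small, the claim follows from Theorem 2. ∎

### Proof of Theorem 10

We first bound $J$ from below. Since $\beta\le1$ and $1-F_i(t_{j-1})\ge S_i$, we have $w_{ij}\ge S_iF_i(t_j)$. The cells with $F_i(t_j)\le\varepsilon$ have total probability at most $\varepsilon$. For a unit vector $d$, split $E|d^\top u|$ between these cells and the others. By (6) and the Cauchy–Schwarz inequality,
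$$
c\le E|d^\top u|\le C\varepsilon^{1/2}+C\varepsilon^{-1/2}(d^\top Jd)^{1/2}.
$$
A small fixed $\varepsilon$ gives $J\succeq cI_3$.

By Lemma 14,
$$
w|u|\le Ce^{-\beta\lambda}(1+\lambda)\le C/\beta.
$$
Hence $\Gamma\le C/\beta$. The bound on $\mathrm{IF}_2$ follows because $\Sigma\succeq cI_3$.

Next, $0\le1-w\le-\ln w\le\beta(\lambda-\ln S_i)$. Lemma 14 then gives $\|(1-w)u\|\le C\beta$. Therefore $J-I_F=O(\beta)$ and $\|(wu)^\circ-u\|\le C\beta$, so that $\|\chi-I_F^{-1}u\|\le C\beta$. By (2),
$$
0\preceq\Sigma-I_F^{-1}\preceq C\beta^2I_3.
$$
Since $I_F^{-1}\succeq cI_3$, the theorem follows. ∎

### Proof of Proposition 11

The failure cells contribute at most $(2+1/\beta)\max_{i,\,j\le L}p_{ij}^\beta$ to (1) in absolute value. This tends to zero uniformly on compact subsets of $\Theta$. So (1) converges, uniformly on such sets, to
$$
\pi_1\Big\{S_1^{1+\beta}-\Big(1+\frac1\beta\Big)\hat p_{1,L+1}S_1^\beta\Big\}+\pi_2S_2^{1+\beta},
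$$
where the survivor proportion $\hat p_{1,L+1}$ does not depend on the schedule.

A limit point of WMDPDEs in $\Theta$ would minimise this function. But $\xi_1$ and $\xi_2$ are linearly independent, so the map $\theta\mapsto(S_1,S_2)$ has rank two everywhere. Near any point we can therefore decrease $S_2$ while keeping $S_1$ fixed. The limit function has no minimiser, and so no such limit point exists. ∎
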